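# Limits of partial aggregation in stochastic ordering-constrained two-stage models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A risk constraint over $S$ scenarios can be written with exponentially many aggregate cuts, or with few rows and many auxiliary variables. We study the exact representations in between, which use $k<S$ auxiliary variables. For expected shortfall, $k$ variables reduce the number of rows from $2^S$ to about $2^{S/(k+1)}$.

We show that no such reduction exists for second-order stochastic dominance. Assume equiprobable scenarios whose costs are free variables, and a benchmark with $S$ distinct, equally likely outcomes. For $1\le k\le S/2$, every exact linear or semidefinite representation has size at least $2^S(k/4S)^{2k}-1$, while $(k+2)2^{S-k}$ rows suffice. Hence $o(S)$ variables leave the size at $2^{S-o(S)}$.

For a benchmark with $D\ge4$ equally likely outcomes, $D$ dividing $S$, and for $1\le k\le S/1000$, we determine the logarithm of the least number of linear rows up to a constant factor. We also construct two-stage problems with $n+1$ first-stage variables whose least size, for fixed $n$ and $1\le k\le n/2$, lies between the orders $S^{n-2k}$ and $S^{n-k+1}$. The lower bounds rest on Gromov's Gaussian waist inequality.

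**Keywords.** stochastic programming, stochastic dominance, cut aggregation, extended formulations, semidefinite programming, waist inequality.

## 1 Introduction

In this paper we ask how far a single master problem can combine the few variables of an aggregate model with the few rows of a disaggregate one.

Fábián [7] compares these two kinds of models for risk-averse two-stage problems. He notes that an aggregate master problem cannot hold all the second-stage information. His remedy, built on the on-demand accuracy approach of Oliveira and Sagastizábal [18], keeps the disaggregate information outside the master problem. He applies it to a CVaR constraint and to the stochastic ordering constraint of Dentcheva and Martinez [5].

One could try to improve on this by adding a moderate number of variables to the master problem, so that it holds the information itself in far fewer rows. For CVaR this works: each of the first few variables removes a large part of the exponent. We prove that it fails for stochastic ordering, whatever the new variables stand for.

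For example, take $1000$ equiprobable scenarios with freely varying costs, and allow ten auxiliary variables. An expected shortfall constraint then needs fewer than $2^{95}$ rows. A dominance constraint whose benchmark has $1000$ distinct, equally likely outcomes needs more than $2^{827}$. With $S$ scenarios and $S/\log S$ variables, the former constraint has polynomial size, and the latter still has size $2^{S-o(S)}$.

The best published bound we know for small $k$ comes from the facet count of Conforti, Di Summa and Faenza [4]. It gives about $2^{S/(k+1)}$ for both constraints, and so cannot separate them. Our bounds concern exact representations of the feasible set. They are not bounds on the number of iterations of a cutting-plane method.

Section 2 recalls the risk constraints and earlier work on their representations. Section 3 proves the bounds for freely varying scenario costs. Section 4 treats two-stage models, including models with many more scenarios than decision variables. The algebraic and the topological tools are developed in Sections A and B of the Appendix.

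## 2 Risk constraints and their representations

There are $S$ equiprobable scenarios, and $z=(z_1,\dots,z_S)$ lists the realizations of a random cost $Q$. We write $[S]=\{1,\dots,S\}$ and $z(J)=\sum_{s\in J}z_s$. Logarithms have base 2.

Let $P\subset\mathbb R^p$ be a polyhedron with nonempty interior. A *linear representation* of $P$, with $k$ auxiliary variables and size $N$, consists of affine functions $r_1,\dots,r_N$, called *rows*, such that

$$P=\{z \mid \text{there is } y\in\mathbb R^k \text{ with } r_i(z,y)\ge0\ \ (i=1,\dots,N)\}.$$

In a *semidefinite representation* the rows are replaced by a condition $A(z,y)\succeq0$, where $A$ is an affine map into the symmetric $N\times N$ matrices. This also covers second-order cone constraints of total dimension $N$.

Let $N_k(P)$ and $N_k^{\rm sd}(P)$ denote the least sizes. Clearly $N_k^{\rm sd}(P)\le N_k(P)$. Allowing linear equations free of charge changes nothing: since $P$ has interior points, equations can be removed by eliminating auxiliary variables.

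### 2.1 Expected shortfall and conditional value-at-risk

In terms of costs, an expected shortfall constraint has the form

$$\sum_{s=1}^S[z_s-t]_+\le\rho. \tag{1}$$

The lifting representation uses a variable for each scenario. The polyhedral representation of Klein Haneveld and van der Vlerk [15] uses the cuts $z(J)-|J|t\le\rho$ $(J\subset[S])$. Partial aggregation, as used by Trukhanov, Ntaimo and Schaefer [22], lies between the two.

**Observation 1** *Constraint (1) has a linear representation with $k$ auxiliary variables and at most $(k+1)2^{\lceil S/(k+1)\rceil}$ rows.*

Indeed, split the scenarios evenly into groups $A_0,\dots,A_k$. Put $y_0=\rho-y_1-\dots-y_k$, and require $z(J)-|J|t\le y_g$ for each $g$ and each $J\subset A_g$.

By the formula of Rockafellar and Uryasev [20], a CVaR constraint is handled in the same way, with $t$ as one more variable. A single group gives the representation of Künzi-Bay and Mayer [16].

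### 2.2 Stochastic dominance

Let the benchmark cost $\widehat Q$ have equally likely realizations $w_1\ge\dots\ge w_S$, and let $F(j)=w_1+\dots+w_j$. The relation $Q\preceq_{IC}\widehat Q$ says that $-Q$ dominates $-\widehat Q$ in the second order. It means that

$$\sum_s[z_s-t]_+\le\sum_s[w_s-t]_+ \tag{2}$$

holds for every $t\in\mathbb R$. We have $F(j)=\min_t\{jt+\sum_s[w_s-t]_+\}$, and the minimum is attained at $t=w_j$. Hence the relation is equivalent to

$$\sigma_J(z):=F(|J|)-z(J)\ge0\qquad(\emptyset\ne J\subset[S]). \tag{3}$$

For the same reason it suffices to impose (2) at the benchmark outcomes, a result of Dentcheva and Ruszczyński [6]. We denote the polyhedron (3) by $P_w$.

### 2.3 Known bounds: an overview

Cut formulations of dominance constraints were developed by Rudolf and Ruszczyński [21] and by Fábián, Mitra and Roman [8]. Lifted formulations of quadratic size appear in [6] and in Luedtke [17].

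When the $w_s$ are distinct, the face $z([S])=F(S)$ of $P_w$ is a permutahedron. Goemans [9] shows that the permutahedron has a linear representation of size $O(S\log S)$, and that this order is optimal. His construction uses of the order of $S\log S$ variables. Pashkovich [19] studies symmetric representations, and Bhardwaj [1] gives recent bounds for semidefinite ones. These works do not confine the number of auxiliary variables to less than $S$.

Conforti, Di Summa and Faenza [4] do bound that number. Each facet of a projection is determined by at most $k+1$ rows, so the number of facets is less than $(N+1)^{k+1}$. For $2^S-1$ facets this gives

$$N\ge2^{S/(k+1)}-1. \tag{4}$$

By Observation 1, this is nearly exact for (1) with $\rho>0$. A better bound for $P_w$ must therefore use more than the number of facets.

## 3 Dominance constraints with few auxiliary variables

We use the way the facets meet. Let $P$ be a polyhedron with nonempty interior. A *family of cuts* for $P$ is a finite family of nonconstant affine functions $\sigma_J$ with pairwise different zero sets, each having minimum 0 over $P$.

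A set $C$ of cuts is *regular* if their gradients are linearly independent and there is a point $v$ such that

- all cuts of $C$ vanish at $v$, and
- in a neighbourhood of $v$, the set $P$ is described by $\sigma_J\ge0$ $(J\in C)$.

In $P_w$ with distinct $w_s$, every maximal chain of nonempty scenario sets is regular. For expected shortfall it is not. The proofs show that a representation behaves like an unlifted one at a regular set of cuts. A topological argument then finds a very large set of cuts on which this happens simultaneously.

### 3.1 Benchmarks with distinct outcomes

**Theorem 2** *Assume $w_1>\dots>w_S$ and $1\le k\le S/2$. Then*

$$2^S\Big(\frac{k}{4S}\Big)^{2k}-1\ \le\ N_k^{\rm sd}(P_w)\ \le\ N_k(P_w)\ \le\ (k+2)\,2^{S-k}.$$

*Moreover $N_S(P_w)\le2^{O(\sqrt S\log S)}$.*

**Proof.** Given a permutation $\pi$, consider the point with $z_{\pi(j)}=w_j$. The cuts vanishing there are exactly those of the sets $\{\pi(1),\dots,\pi(j)\}$, $j\in[S]$. Their gradients are independent. Hence every maximal chain of nonempty sets is regular.

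Take a semidefinite representation of size $N$. Proposition 7 yields convex sets $K_J\subset\mathbb R^{2k}$ that have a common point along every chain, while no point lies in more than $N$ of them. Add $K_\emptyset=\mathbb R^{2k}$. Corollary 11, with $n=S$, $L=2$ and $d=2k$, gives $N+1\ge2^S(k/4S)^{2k}$.

For the upper bound, let $y_i$ bound the sum of the $i$ largest among $z_1,\dots,z_k$. With $y_0=0$, the rows are

$$z(J)\le y_{|J|}\quad(\emptyset\ne J\subset[k]),$$

$$y_i+z(J')\le F(i+|J'|)\quad(0\le i\le k,\ J'\subset[S]\setminus[k]).$$

Eliminating $y$ gives (3). There are at most $2^k+(k+1)2^{S-k}\le(k+2)2^{S-k}$ rows.

With $S$ variables, form at most $G=\lceil\sqrt S\rceil$ groups of size at most $G$, and introduce such variables $y_{g,i}$ for every group $g$. Link them by $\sum_gy_{g,i_g}\le F(\sum_gi_g)$ for all choices of the $i_g$. This takes at most $G2^G+(G+1)^G$ rows. □

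Thus $k$ variables lower $\log N$ by at least $k-\log(k+2)$ and at most $O(k\log(S/k))$. Any exponential saving requires $\Omega(S)$ variables, and $S$ variables already give subexponential size.

**Remark 3** *The lower bound uses only the regularity of chains, so it extends in two ways.*

*It holds for the permutahedron, with $-2$ in place of $-1$. Work in its affine hull, and put $K_{[S]}=\mathbb R^{2k}$.*

*It also holds for arbitrary positive probabilities $p_s$, if the benchmark is integrable and has no atoms. The cuts are then $\sum_{s\in J}p_sz_s\le\varphi(p(J))$, where $\varphi(\beta)$ is the unconditional expectation of the upper $\beta$-tail of $\widehat Q$. This function is strictly concave. Hence, at the point where the cuts of a maximal chain are tight, all other cuts are slack.*

### 3.2 Benchmarks with fewer outcomes

If the benchmark has $D$ distinct outcomes, then $P_w$ is described by $D$ constraints of type (2). We can divide the $k$ variables evenly among them and apply Observation 1 to each. It seems wasteful that no variable serves two thresholds. The next theorem shows that sharing variables gains at most a constant factor in the exponent, as long as $k\le S/1000$.

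**Theorem 4** *Let the benchmark have $D\ge4$ distinct outcomes, each occurring $b=S/D$ times in $w$. Let $1\le k\le S/1000$. Then $N_k(P_w)\ge S$ and*

$$\frac{SD}{33(D+k)}-1\ \le\ \log N_k(P_w)\ \le\ \frac{2SD}{D+k}+\log(4S). \tag{5}$$

*Hence $\log N_k(P_w)=\Theta\big(\frac{SD}{D+k}+\log S\big)$, with absolute constants. If in addition $k\le D/16$, then*

$$\log N_k(P_w)\ \ge\ S-\frac{8kS}{D}-15k\log\frac{2S}{k}-1. \tag{6}$$

**Proof.** For the upper bound use $G=1+\lfloor k/D\rfloor$ groups for each threshold. This takes $D(G-1)\le k$ variables and at most $DG\,2^{\lceil S/G\rceil}$ rows. Here $DG\le2S$ and $G\ge(D+k)/(2D)$.

Now take any linear representation of size $N$. The directions along which all rows are constant form a space of dimension at least $S+k-N$. Since $P_w$ contains no line, this space lies in $\{z=0\}$. Hence $N\ge S$.

*Regular chains.* We claim that every chain of sets of sizes $2b,4b,\dots,2b\lfloor D/2\rfloor$ is regular. Give the $2b$ scenarios added at step $i$ the average of the $(2i-1)$th and the $2i$th largest distinct outcomes. If $D$ is odd, give the remaining scenarios a cost below $w_S$.

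The sum of the $j$ largest costs is then equal to $F(j)$ if $2b$ divides $j$, and smaller otherwise. In the former case the set of the $j$ largest costs is unique. So exactly the cuts of the chain vanish, and the claim follows.

*Padding.* Put

$$m=\min\{4k,\lfloor D/4\rfloor\},\qquad h=k+m,\qquad n=S-2bm,\qquad g=\Big\lfloor\frac{3h}{2m}\Big\rfloor.$$

Then $n\ge S/2$ and $3h\le15k\le n$. For $I\subset[n]$ and $i\in[m]$ let

$$J(I,i)=I\cup\{n+1,\dots,n+e\},$$

where $e$ is the integer in $(2b(i-1),2bi]$ for which $2b$ divides $|I|+e$. If $I_1\subset\dots\subset I_m$, equality being allowed, then the sets $J(I_i,i)$ are $m$ different members of a regular chain.

*Counting.* Let $V_J$ be the spaces of Observation 8. The spaces $V_{I,i}=V_{J(I,i)}$ satisfy the assumption of Proposition 12. We obtain a space $U$ with $\dim U\le3h$, and at least $2^n(3h/8n)^{3h}$ sets $I$ such that $\dim\big((V_{I,i}+U)/U\big)\le g$ for some $i$.

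For each such pair $(I,i)$, the cut $\sigma_{J(I,i)}$ lies in the span of $U$ and $g$ rows. Different sets $I$ give different cuts. There are at most $N^g$ such spans, each of dimension at most $3h+g$.

A space of dimension $q$ contains at most $2^q$ cuts. Indeed, their negative gradients are different 0–1 vectors in a space of dimension at most $q$, and some $q$ coordinates determine the vectors of that space. Consequently $N^g2^{3h+g}\ge2^n(3h/8n)^{3h}$, and so

$$g\log(2N)\ \ge\ n-3h\log\frac{16n}{3h}\ \ge\ n-15k\log\frac{2S}{k}. \tag{7}$$

The last step uses $n\le S$ and the fact that $t\log(16S/t)$ increases on $(0,S]$.

Since $k\le S/1000$, the right-hand side of (7) is at least $S/2-S/6=S/3$. Since $\lfloor D/4\rfloor\ge D/7$, we have

$$g\le\frac32\Big(1+\frac14+\frac{7k}D\Big)\le\frac{11(D+k)}{D}.$$

This proves (5). If $k\le D/16$, then $m=4k$ and $g=1$, and (7) becomes (6). □

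By (6), the size stays $2^{S-o(S)}$ whenever $k=o(D)$. An exponential saving needs a number of variables proportional to the number of benchmark outcomes.

## 4 Stochastic ordering-constrained two-stage models

The model of Dentcheva and Martinez [5], as treated in [7], has the first-stage feasible set

$$\{x\in X\mid Q(x)\preceq_{IC}\widehat Q\}. \tag{8}$$

Here $X$ is a bounded polyhedron, and the realizations of $Q(x)$ are the recourse values $q_s(x)$.

Any affine function $a_s(x)$ is the value of the complete recourse problem

$$\min\{u^+-u^-\mid u^+-u^-=a_s(x),\ u^+,u^-\ge0\}.$$

This problem has a single dual solution. So one pass through the scenarios already yields an exact disaggregate model. The examples below are of this kind, and their difficulty lies entirely in placing that information in the master problem.

### 4.1 As many first-stage variables as scenarios

**Corollary 5** *Let $q_s(x)=x_s$ and $X=[w_S-1,w_1+1]^S$. Under their respective assumptions, the lower bounds of Theorems 2 and 4 hold for the set (8). The upper bounds hold after adding $2S$ rows.*

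Indeed, all the points used to show regularity can be taken in the interior of $X$, so the proofs apply unchanged.

### 4.2 Few first-stage variables and many scenarios

Let $n,L\ge2$ and $S=n(L-1)+1$. The decision is $x=(x_0,x_1,\dots,x_n)$.

- Scenario 0 has cost $x_0$.
- For $i\in[n]$ and $j\in[L-1]$, scenario $(i,j)$ has cost $x_i-Sj$.
- The benchmark outcomes are $W,-1,-2,\dots,-(S-1)$.
- The box $X$ is given by $|x_0|\le2W$ and $0\le x_i\le S(L-1)$ for $i\in[n]$.

Let $P$ denote the set (8) for these data.

**Theorem 6** *Let $W$ be large enough in terms of $n$ and $L$, and let $1\le k\le n/2$. Then*

$$L^{n-2k}\Big(\frac{k}{2n}\Big)^{2k}\ \le\ N_k^{\rm sd}(P)\ \le\ N_k(P)\ \le\ kL^{n-k+1}+k(2L)^{k-1}+2n+2.$$

*For fixed $n$, the least size is therefore $\Omega(S^{n-2k})$ and $O(S^{n-k+1})$.*

**Proof.** For $\ell\in\mathbb Z^n$ write $|\ell|=\sum_i\ell_i$. Put $c(j,t)=jt-Sj(j+1)/2$ and

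$$\sigma_\ell(x)=W-\frac{|\ell|(|\ell|+1)}2-x_0-\sum_{i=1}^nc(\ell_i,x_i).$$

For large $W$, the cuts that omit scenario 0 are slack on $X$. Among the cuts containing scenario 0 and $\ell_i$ scenarios of the form $(i,\cdot)$ for each $i$, the strongest is $\sigma_\ell\ge0$. Hence

$$P=\{x\in X\mid\sigma_\ell(x)\ge0\ \ (\ell\in\Gamma)\},\qquad\Gamma=\{0,\dots,L-1\}^n.$$

The gradients $-(1,\ell)$ are pairwise non-proportional.

*Lower bound.* Every short chain in $\Gamma$, as defined in Section B, is contained in a chain $\ell^0,\dots,\ell^n$ in $\Gamma$ with $\ell^j=\ell^{j-1}+e_{\pi(j)}$, where $\pi$ is a permutation and the $e_i$ are the unit vectors. We show that the latter chain is regular. Its gradients are independent.

Choose $x_{\pi(j)}$ so that scenario $(\pi(j),\ell^0_{\pi(j)}+1)$ has cost $-(|\ell^0|+j)$. Since $1\le|\ell^0|+j\le S-1$, we have $0<x_{\pi(j)}<S(L-1)$. The scenarios $(i,j)$ with $j\le\ell^0_i$ then have positive costs. Those with $j\ge\ell_i^0+2$ have costs below $-S$.

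Sort the costs of the scenarios other than 0 in decreasing order. The $j$th cost exceeds $-j$ for $j\le|\ell^0|$. It equals $-j$ for the next $n$ indices, and it is below $-j$ afterwards. Hence $\sigma_\ell(x)$ is minimized over $\Gamma$ exactly at $\ell^0,\dots,\ell^n$.

Choose $x_0$ to make this minimum zero. For large $W$, the point $x$ is interior to $X$, so the chain is regular. Proposition 7 and Corollary 11, with $d=2k$, give the lower bound.

*Upper bound.* We first show that $\sigma_\ell\ge0$ holds on $P$ for every $\ell\in\mathbb Z^n$ with $0\le|\ell|\le S$. We have

$$\sigma_{\ell+e_i}(x)-\sigma_\ell(x)=S(\ell_i+1)-x_i-(|\ell|+1).$$

So for $x\in X$ and $0\le|\ell|\le S$, raising a negative component by one does not increase $\sigma_\ell(x)$. Neither does lowering by one a component larger than $L-1$.

Suppose $\ell\notin\Gamma$. If $|\ell|<S$ and some component is negative, raise it. Otherwise some component exceeds $L-1$, and we lower it. These steps keep $0\le|\ell|\le S$ and end in $\Gamma$, which proves the claim.

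For $\ell\in\Gamma$, write $(\ell_1,\dots,\ell_k)=v+t(1,\dots,1)$ with $t\in\mathbb Z$ and $0\le|v|<k$. Then $v\in\{-(L-1),\dots,L-1\}^k$, and

$$\sum_{i\le k}c(\ell_i,x_i)=\sum_{i\le k}c(v_i,x_i)+t\sum_{i\le k}x_i-S\Big(t|v|+\frac{kt(t+1)}2\Big).$$

The last two terms depend on $\ell$ only through $\ell_1+\dots+\ell_k$.

Introduce $y_0,\dots,y_{k-1}$. Require $\sum_{i\le k}c(v_i,x_i)\le y_{|v|}$ for every $v\in\{-(L-1),\dots,L-1\}^k$ with $0\le|v|<k$. This takes at most $k(2L)^{k-1}$ rows. In each cut of $P$, replace $\sum_{i\le k}c(v_i,x_i)$ by $y_{|v|}$. At most $kL^{n-k+1}$ different rows result.

Eliminating $y$ gives all the cuts of $P$, together with further inequalities $\sigma_\ell\ge0$ with $0\le|\ell|<S$. These are valid by the claim. The box takes $2n+2$ rows. □

The set $P$ has $\Theta(S^n)$ facets for fixed $n$, so the facet count gives only $\Omega(S^{n/(k+1)})$. Theorem 6 shows that the exponent falls linearly in $k$.

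## 5 Conclusion and discussion

Shortfall and dominance constraints have cut systems of the same form and size, but they respond differently to auxiliary variables. With $k$ variables, the exponent of a shortfall constraint is divided by $k+1$. Under the assumptions of Theorem 2, the exponent of a dominance constraint drops by only $O(k\log(S/k))$, even if semidefinite constraints are allowed.

This supports the design in [7]. In our examples, a master problem with few extra variables cannot hold the disaggregate information exactly without remaining very large. Storing that information separately and generating cuts on demand avoids the obstruction.

Several gaps remain. The savings in the two bounds of Theorem 2 differ by a factor of order $\log(S/k)$. We have proved Theorem 4 only for linear representations. Theorem 6 says nothing about $k>n/2$. All the proofs use exactness, and they give no bound for approximate representations.

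## Appendix

## A A semidefinite programming detour

Let $P\subset\mathbb R^p$ and a family of cuts $\sigma_J$ be as at the beginning of Section 3. We fix a line in $\mathbb R^p$ and consider the ways of lifting it to $\mathbb R^{p+k}$. These form a space of dimension only $2k$.

**Proposition 7** *Assume that $P$ has a semidefinite representation of size $N$ with $k$ auxiliary variables. Then there are convex sets $K_J\subset\mathbb R^{2k}$ such that*

*(i.) the sets $K_J$ $(J\in C)$ have a common point whenever $C$ is regular, and*

*(ii.) no point belongs to more than $N$ of the sets.*

**Proof.** We first make the representation strictly feasible. Let $R=\{(z,y)\mid A(z,y)\succeq0\}$. Its affine hull projects onto $\mathbb R^p$, so it has coordinates $(z,y')$, where $y'$ has at most $k$ components. Passing to these coordinates, we may assume that $R$ has an interior point $q$.

If $A(q)a=0$, then the affine function $a^TAa$ is nonnegative on $R$ and vanishes at $q$, so it is zero. Hence $Aa=0$ on $R$, and therefore everywhere. Restricting $A$ to the orthogonal complement of $\ker A(q)$ preserves $R$ and gives $A(q)\succ0$. Neither step increases $k$ or $N$, and it suffices to prove the proposition for the reduced values.

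The minimum of $\sigma_J$ over $R$ is zero. By semidefinite duality under strict feasibility [2, Section 5.9], there is $Z_J\succeq0$ with

$$\sigma_J(z)=\operatorname{tr}\big(A(z,y)Z_J\big)\quad\text{for all }(z,y). \tag{9}$$

In particular, $A(z,y)Z_J=0$ whenever $(z,y)\in R$ and $\sigma_J(z)=0$.

Choose a line $\xi(t)=\xi_0+t\xi_1$ that crosses the hyperplanes $\sigma_J=0$ transversally, at pairwise different parameters $t_J$. A generic line does so. Define the affine subspaces

$$K_J=\big\{(\eta_0,\eta_1)\in\mathbb R^{2k}\ \big|\ A\big(\xi(t_J),\eta_0+t_J\eta_1\big)Z_J=0\big\}.$$

*(i.)* Let $C$ be regular at $v$. Complete the functions $\sigma_J$ $(J\in C)$ to an affine coordinate system with origin $v$. Take $v$, and a point close to $v$ on each positive coordinate axis. These $p+1$ points lie in $P$ and are affinely independent. So there is an affine map $M:\mathbb R^p\to\mathbb R^k$ with $(z,M(z))\in R$ at each of them.

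For $J\in C$, all but one of these points lie on the hyperplane $\sigma_J=0$, and they span it. The affine map $z\mapsto A(z,M(z))Z_J$ vanishes at them. Hence it vanishes on the whole hyperplane, and in particular at $\xi(t_J)$. The pair defined by $\eta_0+t\eta_1=M(\xi(t))$ thus belongs to every $K_J$ with $J\in C$.

*(ii.)* Fix $(\eta_0,\eta_1)$, and write $A(\xi(t),\eta_0+t\eta_1)=A_0+tA_1$. By (9), $\operatorname{tr}(A_1Z_J)$ is the slope of $\sigma_J(\xi(t))$, which is nonzero. So some vector $a_J$ in the range of $Z_J$ satisfies $a_J^TA_1a_J\ne0$.

If $(\eta_0,\eta_1)\in K_J$, then $(A_0+t_JA_1)a_J=0$. For two such indices, symmetry gives $(t_J-t_{J'})\,a_{J'}^TA_1a_J=0$. The matrix $(a_{J'}^TA_1a_J)$ over these indices is therefore diagonal and nonsingular. Its rank is at most $N$, so there are at most $N$ such indices. □

For linear representations we also need the following fact.

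**Observation 8** *Given a linear representation with $k$ auxiliary variables, there are spaces $V_J$ of affine functions on $\mathbb R^{p+k}$ with the following properties. Each $V_J$ is spanned by rows and contains $\sigma_J$. If $C$ is a subset of a regular set, then $\dim\sum_{J\in C}V_J\le k+|C|$.*

Indeed, by Farkas' lemma $\sigma_J$ is a nonnegative combination of rows. No constant term occurs, because the minimum of $\sigma_J$ is zero. Let $V_J$ be spanned by the rows with positive coefficients.

The face of $P$ on which the cuts of $C$ vanish has dimension $p-|C|$. The feasible points $(z,y)$ above it form a set of at least that dimension. All functions in $\sum_{J\in C}V_J$ vanish on this set, which gives the bound.

## B Intersection theorems from the waist inequality

Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$, and $B^n$ the Euclidean unit ball. We use the following theorem of Gromov [10], in the form stated and proved by Klartag [14, Theorem 1.1].

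**Theorem 9** *Let $1\le d\le n$, and let $f:\mathbb R^n\to\mathbb R^d$ be continuous. There is $\eta\in\mathbb R^d$ such that $\gamma_n(f^{-1}(\eta)+rB^n)\ge\gamma_d(rB^d)$ for every $r>0$.*

Some devices below are borrowed. The transport of this inequality to the cube is used in [14], and the selection argument is that of Browder [3]. Karasev [13] proves a related statement on colourings of a grid. Holmsen and Hubard [12] derive Helly-type theorems from overlap properties of continuous maps. Integrating a Gaussian function of the distance to a convex body goes back to Hadwiger [11].

### B.1 A covering estimate

Let $L\ge2$ and $1\le d\le n$ be integers. Put

$$\Omega=(0,L)^n,\qquad\Gamma=\{0,\dots,L-1\}^n,\qquad\delta=\frac1{4n}.$$

A *short chain* is a subset of $\Gamma$ that is totally ordered componentwise, and whose largest and smallest members differ by a 0–1 vector. It has at most $n+1$ members. For $L=2$ we identify $\Gamma$ with the subsets of $[n]$, and then every chain is short.

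For $u\in\Omega$ and $\tau\in[0,\delta]$, define the *rounding* $\ell(u,\tau)\in\Gamma$ by

$$\ell_i(u,\tau)=\min\{\lfloor u_i+\tau\rfloor,\ L-1\}.$$

The roundings of a given $u$ form a short chain. If $\ell$ is one of them, then $u\in\ell+[-\delta,1]^n$. If $\tau$ is uniform on a subinterval of $[0,\delta]$, then the probability that $\ell(u,\tau)=\ell$ is a continuous function of $u$.

**Proposition 10** *For each $u\in\Omega$, let $K(u)\subset\mathbb R^d$ be nonempty and convex. Assume that each $u$ has a neighbourhood in which $K(u')\supset K(u)$. Then there is $\eta\in\mathbb R^d$ with the following property. If $\mathcal G\subset\Gamma$ contains a rounding of every $u$ with $\eta\in K(u)$, then*

$$|\mathcal G|\ \ge\ L^n\Big(\frac{d}{4nL}\Big)^d.$$

**Proof.** Choose a point in each $K(u)$. It belongs to $K(u')$ for all $u'$ near $u$. Averaging these points with a locally finite partition of unity gives a continuous $f:\Omega\to\mathbb R^d$ with $f(u)\in K(u)$.

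Let $\Phi$ be the standard normal distribution function, and let $T(\zeta)=(L\Phi(\zeta_1),\dots,L\Phi(\zeta_n))$. This map carries $\gamma_n$ to the uniform distribution on $\Omega$. Its Lipschitz constant is $L/\sqrt{2\pi}$.

Apply Theorem 9 to $f\circ T$ to obtain $\eta$, and put $Y=f^{-1}(\eta)$. Under $\gamma_n$, the distance from $T^{-1}(Y)$ is stochastically at most the length of a standard normal vector $\zeta'$ in $\mathbb R^d$. Hence for every $a>0$,

$$L^{-n}\int_\Omega e^{-\pi a^2\operatorname{dist}(u,Y)^2}\,du\ \ge\ \mathrm E\,e^{-a^2L^2\|\zeta'\|^2/2}=(1+a^2L^2)^{-d/2}.$$

Every $u\in Y$ has $\eta\in K(u)$, so the cubes $\ell+[-\delta,1]^n$ $(\ell\in\mathcal G)$ cover $Y$. The integrand is thus at most the sum of the corresponding functions for these cubes. For one cube, the integral over $\mathbb R^n$ factors and equals $(1+\delta+1/a)^n$. Therefore

$$|\mathcal G|\ \ge\ L^n\,(1+\delta+1/a)^{-n}\,(1+a^2L^2)^{-d/2}.$$

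Take $a=n/d$. Then $(1+\delta+1/a)^n\le e^{5d/4}$ and $1+a^2L^2\le\frac54a^2L^2$. The claim follows from $e^{5/4}\sqrt{5/4}<4$. □

### B.2 Convex sets that intersect along chains

**Corollary 11** *Let $K_\ell\subset\mathbb R^d$ $(\ell\in\Gamma)$ be convex sets that have a common point along every short chain. Then some point belongs to at least $L^n(d/4nL)^d$ of them.*

**Proof.** Let $\tau$ be uniform on $[0,\delta]$. Let $C(u)$ consist of the roundings of $u$ that have probability at least $1/(n+1)$. This is a nonempty short chain. By continuity, $C(u')\subset C(u)$ for $u'$ near $u$.

Apply Proposition 10 to $K(u)=\bigcap_{\ell\in C(u)}K_\ell$, and take $\mathcal G=\{\ell\mid\eta\in K_\ell\}$. □

### B.3 Subspaces with small sums along chains

In Theorem 4 a regular chain may be much shorter than $k$. We then look for a small subspace that nearly contains many of the given spaces. Write

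$$\Delta(V,U)=\dim\big((V+U)/U\big)=\dim V-\dim(V\cap U).$$

**Proposition 12** *Let $V_{I,i}$ $(I\subset[n],\ i\in[m])$ be subspaces of a finite-dimensional real vector space. Let $h$ be an integer with $1\le h\le n/3$. Assume that*

$$\dim(V_{I_1,1}+\dots+V_{I_m,m})\le h\quad\text{whenever } I_1\subset\dots\subset I_m,$$

*equality of sets being allowed. Then there is a subspace $U$ with $\dim U\le3h$ such that at least $2^n(3h/8n)^{3h}$ sets $I$ satisfy*

$$\min_{i\in[m]}\Delta(V_{I,i},U)\le\frac{3h}{2m}. \tag{10}$$

**Proof.** Let $L=2$ and $d=3h$. Split $[0,\delta]$ into $m$ consecutive intervals of equal length. Let $\tau_1,\dots,\tau_m$ be independent and uniform on the respective intervals. For $u\in\Omega$, the random sets $I_i=\ell(u,\tau_i)$ are independent and nested. Put $V_i=V_{I_i,i}$, and define for every subspace $U$

$$H_u(U)=\frac12\dim U+\sum_{i=1}^m\mathrm E\,\Delta(V_i,U).$$

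*The minimum is at most $3h/2$.* Let $V_1',\dots,V_m'$ be an independent copy of $V_1,\dots,V_m$. Put $U_i'=V_1'+\dots+V_i'$ and $U_0'=\{0\}$. Both $V_i$ and $V_i'$ are independent of $U'_{i-1}$, so

$$\mathrm E\,\Delta(V_i,U_m')\le\mathrm E\,\Delta(V_i,U_{i-1}')=\mathrm E\,\Delta(V_i',U_{i-1}')=\mathrm E\,(\dim U_i'-\dim U_{i-1}').$$

Summing over $i$, and using $\dim U_m'\le h$, gives $\mathrm E\,H_u(U_m')\le3h/2$.

*There is a largest minimizer.* The value $H_u(U)$ depends on $U$ only through the integers $\dim U$ and $\dim(V_{I,i}\cap U)$. Call this list the type of $U$. There are finitely many types, so the minimum is attained.

The inclusion $V\cap(U+U')\supset(V\cap U)+(V\cap U')$ gives

$$H_u(U+U')+H_u(U\cap U')\le H_u(U)+H_u(U').$$

As usual for a submodular function, the sum of two minimizers is therefore a minimizer. Let $U(u)$ be the largest one. Then $\dim U(u)\le3h$.

For each type, the value of $H_u$ is continuous in $u$. So for $u'$ near $u$, every minimizer of $H_{u'}$ minimizes $H_u$, and $U(u')\subset U(u)$. Also, $U(u)$ is determined by the set of optimal types. Hence it takes only finitely many values.

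*Passing to convex sets.* Consider the finitely many sums of spaces $U(u)$. Choose linear functionals $\phi_0,\dots,\phi_d$ in general position with respect to them. That is, on a sum of dimension at most $d$, the restrictions of $\phi_1,\dots,\phi_d$ span the dual space. On a sum of larger dimension, the restrictions of $\phi_0,\dots,\phi_d$ are independent.

For such a sum $U$, the affine space

$$K[U]=\Big\{\eta\in\mathbb R^d\ \Big|\ \phi_0+\sum_{j=1}^d\eta_j\phi_j\text{ vanishes on }U\Big\}$$

is nonempty exactly when $\dim U\le d$. The sets $K(u)=K[U(u)]$ thus satisfy the assumptions of Proposition 10. Let $\eta$ be the resulting point, and let $U$ be the sum of all $U(u)$ with $\eta\in K(u)$. Then $\eta\in K[U]$, so $\dim U\le d$.

If $\eta\in K(u)$, then $U\supset U(u)$, and hence

$$\sum_{i=1}^m\mathrm E\,\Delta(V_i,U)\le H_u(U(u))\le\frac{3h}2.$$

So some rounding $I$ of $u$ satisfies (10). Proposition 10, applied to the family of all sets satisfying (10), gives the stated count. □
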